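# Learning Equal-Variance Gaussian DAGs from $p^{1-\varepsilon}$ Samples Is P-Hard, Even When the Skeleton Is Known

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordering-based methods learn a linear Bayesian network on $p$ nodes by removing variables one after another. We show that no learner can replace this recursion by a polylogarithmic-time computation on polynomially many processors, unless every polynomial-time problem has such a randomized algorithm. The result holds for Gaussian networks with exactly equal error variances, moralized degree at most seven and coefficients of constant size, with $\lfloor p^\alpha\rfloor$ samples for any fixed $\alpha<1$. It applies even if the learner knows the skeleton and must orient only 51% of the edges. If the variances may differ by an arbitrarily small constant factor, our reduction from circuit evaluation has linear size and allows any polynomial sample size. We also give upper bounds for well-conditioned, bounded-degree Gaussian networks with a constant gap in every topological ordering. With $O(\log p)$ samples, the skeleton permits near-linear sequential time, and the Markov equivalence class permits polylogarithmic parallel time.

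## 1 INTRODUCTION

Linear Bayesian networks (LBNs) with equal or comparable error variances are identifiable and can be learned in polynomial time [Peters and Bühlmann, 2014, Ghoshal and Honorio, 2018, Chen et al., 2019]. The standard algorithms find a sink or a source, set it aside, and repeat. Probabilistic Edge Modulation (PEM), due to Hwang et al. [2026], adds prior information on individual edges to this scheme. It computes $p-1$ successive precision estimates at a stated cost of $O(p^4)$. Its authors attribute that cost to the ordering-based approach itself and suggest topological layers as a route to faster methods.

We ask how much faster a learner can be when the edge prior is perfect. PEM symmetrizes its prior, so the oracle prior in its Proposition 5.2 amounts to the skeleton. On the sparse graphs considered here, the skeleton reduces the total work to nearly linear. The remaining question is whether that work must be done in sequence.

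We show that it must, under a standard complexity assumption. From a Boolean circuit we build a Gaussian distribution that can be sampled without evaluating the circuit, but whose edge directions record the value of every gate. The main obstacle is that equal variances impose a conservation law, which weakens a signal whenever it is copied. We restore the signal along long paths that violate the law too slightly for $p^\alpha$ samples to detect. Table 1 summarizes the results.

Table 1: Cost of orientation. Lower bounds allow polynomially many processors.

| Model class | Prior | Samples $n$ | Result |
|---|---|---|---|
| Assumption 1 | Skeleton | $O(\log p)$ | $O(p\log p)$ sequential operations |
| Assumption 1 | Equivalence class | $O(\log p)$ | Polylogarithmic parallel time |
| Equal variances | Skeleton | $\lfloor p^\alpha\rfloor$, $\alpha<1$ | As hard as circuits of size $\Theta(\sqrt{p/n})$ |
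| Nearly equal variances | Skeleton | Any polynomial | As hard as circuits of size $\Theta(p)$ |

The paper makes three contributions.

- **Hardness with equal variances.** Orienting a known bounded-degree skeleton from $\lfloor p^\alpha\rfloor$ samples is P-hard under randomized parallel reductions.
- **A limit on polynomial speed-ups.** Within the model class of Hwang et al. [2026], parallel time $p^{1-\varepsilon}$ would give randomized parallel time $O(s^{1-\varepsilon})$ for evaluating circuits with $s$ gates.
- **Prior information that does help.** Under Assumption 1, the Markov equivalence class removes the sequential bottleneck.

## 2 BACKGROUND

**Linear Bayesian Network.** We consider
$$X=BX+\epsilon,\qquad \epsilon\sim N(0,\operatorname{diag}(\sigma_1^2,\dots,\sigma_p^2)),\tag{1}$$
where $B_{j,k}\ne0$ exactly when the directed acyclic graph (DAG) $G$ contains $k\to j$. Let $\Sigma$ be the covariance matrix and $d_M$ the maximum degree of the moralized graph. The skeleton is $G$ with its directions removed.

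A set $A$ is *ancestral* if it contains the parents of its members. For such a set, $\Omega^A=(\Sigma_{A,A})^{-1}$ satisfies
$$\Omega^A=(I-B_{A,A})^\top\operatorname{diag}(\sigma_j^{-2})_{j\in A}(I-B_{A,A}),\qquad \Omega^A_{j,j}=\sigma_j^{-2}+\sum_{c\in A}B_{c,j}^2\sigma_c^{-2}.\tag{2}$$

**Identifiability.** The model has *gap* $\tau>0$ if
$$\Omega^A_{\ell,\ell}-\Omega^A_{v,v}>\tau\tag{3}$$
for every ancestral $A$, every sink $v$ of $A$ and every ancestor $\ell$ of $v$. Every non-sink is an ancestor of a sink, so the smallest diagonal entry of $\Omega^A$ then belongs to a sink.

Condition (3) is Assumption 1(ii) of Hwang et al. [2026], imposed on every topological ordering, as in Ghoshal and Honorio [2018]. One ordering would not ensure identifiability. For example,
$$\begin{pmatrix}1&-2&0\\-2&6&-2\\0&-2&4\end{pmatrix}$$
is the precision matrix of an LBN on $1\leftarrow2\to3$ and of one on $1\leftarrow2\leftarrow3$. All their gaps are at least 2 along the orderings $(2,1,3)$ and $(3,2,1)$, respectively. Our hard instances satisfy the stronger condition (3).

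**Parallel Computation.** Parallel time means time on a parallel random-access machine with polynomially many processors. NC is the class of problems solvable in polylogarithmic parallel time, and BPNC is its bounded-error randomized version. It is widely conjectured that $\mathrm P\not\subseteq\mathrm{BPNC}$.

A *circuit* is a list of $s$ gates. Each gate is a constant or the NAND of two earlier gates, and is used as an input at most three times. Computing the value of the last gate is P-complete [Greenlaw et al., 1995].

**Learners.** A learner receives the skeleton and $n$ independent observations, rounded to a polylogarithmic number of binary places. It *weakly orients* a class if, for all large $p$ and every $p$-node model in the class, it directs at least 51% of the edges correctly with probability at least $2/3$.

## 3 CIRCUIT MODELING: LEGAL ORIENTATIONS

We first encode a circuit as an orientation problem on a multigraph $\mathcal T$ of maximum degree four. We speak of *vertices* of $\mathcal T$ and *nodes* of the LBN.

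**Vertex Types.** An orientation of $\mathcal T$ is *legal* if it is acyclic and every vertex obeys the rule for its type.

- A *one-in* vertex has exactly one incoming edge.
- A *one-out* vertex has exactly one outgoing edge.
- A *splitter* has three light edge ends and one heavy end. Either only the heavy end is incoming, or only the heavy end is outgoing.

**Gates.** Every gate $g$ has vertices $O_g^c$ and splitters $F_g^c$, for $c\in\{0,1\}$. An edge joins $O_g^c$ to the heavy end of $F_g^c$.

If $g$ is the constant $z$, then $O_g^z$ is one-out and $O_g^{1-z}$ is one-in.

If $g=\mathrm{NAND}(g',g'')$, both $O_g^c$ are one-in. For $a,b\in\{0,1\}$, the gate also has one-in vertices $U^a$, splitters $V^b$ and one-out vertices $M^{ab}$. Its further edges are
$$F_{g'}^aU^a,\qquad F_{g''}^bV^b,\qquad U^aM^{ab},\qquad V^bM^{ab},\qquad V^0V^1,\qquad M^{ab}O_g^{\mathrm{NAND}(a,b)}.$$
The edge $F_{g''}^bV^b$ occupies the heavy end of $V^b$.

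Each use of a gate $g$ occupies one light end of $F_g^0$ and one of $F_g^1$. Their unused light ends are joined in pairs by edges $F_g^0F_g^1$. In total, $\mathcal T$ has at most $12s$ vertices and $24s$ edges.

**Lemma 3.1 (Circuit encoding)** *The graph $\mathcal T$ has a legal orientation in which, for every gate $g$, the edge $O_g^1F_g^1$ points to $F_g^1$ if and only if $g$ has value 1.*

For the last gate, we call this edge the *output edge*.

## 4 GAUSSIAN REALIZATION

We now construct one distribution that has an LBN representation for every legal orientation. Fix a sufficiently small absolute rational constant $0<\beta\le1/50$, and put $r=1+\beta^2$. Heavy ends have *weight* 3. All other edge ends have weight 1.

**Wires.** Give each edge $e$ a length $L_e\ge2$ and an independent centered Gaussian Markov chain $\zeta_{e,0},\dots,\zeta_{e,L_e+1}$ with unit variances. Its two endpoints belong to the two ends of $e$. The correlation $\rho_i>0$ between $\zeta_{e,i-1}$ and $\zeta_{e,i}$ is defined by
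$$1-\rho_i^2=r^{-h_i},$$
where $h_1,\dots,h_{L_e+1}$ is the arithmetic progression from the weight of the first end to that of the second. The observed *wire nodes* are
$$Y_{e,i}=r^{h_i/2}\zeta_{e,i},\qquad 1\le i\le L_e.$$

**Ports.** Each vertex $v$ has four ports. Every incident edge end occupies one, with a heavy end in port 4. The remaining ports are idle. Let $\xi_{v,i}$ be $\sqrt{m_i}$ times the chain endpoint at port $i$. At an idle port, use an independent standard normal variable in place of the endpoint. The variances $m_i$ are given below.

Given an orientation, put $u_i=m_ir^{-h}$ at an incoming port of weight $h$, and $u_i=m_i$ at every other port.

| Type | Port variances $m$ | Possible $u$ in a legal orientation |
|---|---|---|
| One-in | $r$ at all ports | A cyclic shift of $(1,r,r,r)$ |
| One-out | $r$ if occupied, $1$ if idle | A cyclic shift of $(r,1,1,1)$ |
| Splitter | $(r,r^2,r^3,r^3)$ | $(1,r,r^2,r^3)$ or $(r,r^2,r^3,1)$ |

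For each type, the possible vectors $u$ are cyclic shifts of one another.

**Blocks.** Let
$$H=\frac12\begin{pmatrix}1&1&1&1\\1&-1&1&-1\\1&1&-1&-1\\1&-1&-1&1\end{pmatrix}.$$

**Lemma 4.1 (Shift invariance)** *For $u\in(0,\infty)^4$, write $H\operatorname{diag}(u)H^\top=R\Delta^2R^\top$, with $R$ unit lower triangular and $\Delta$ positive diagonal. Then $\Delta$ is invariant under cyclic shifts of $u$.*

Thus each vertex has a matrix $\Delta_v$ that depends only on its type. Let $N$ be the $4\times4$ matrix with ones strictly below the diagonal and zeros elsewhere. The four observed *block nodes* at $v$ are
$$Z_v=(I-\beta N)^{-1}\Delta_v^{-1}H\xi_v.\tag{4}$$

Let $P$ be the joint law of the wire and block nodes. Define an undirected graph $S$ on them by making each block a clique and each wire a path, and joining each end node of a wire to all four nodes of the adjacent block. Neither $P$ nor $S$ refers to an orientation.

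Finally, take integers $L\ge300$ and $p\ge10^4sL$. Give every edge length $L$, except the output edge, whose length is chosen to make the total number of nodes $p$.

**Lemma 4.2 (Realization)** *For this construction:*

*(i) $P$ is an LBN with skeleton $S$, with $d_M\le7$, and with all nonzero coefficients of magnitude in $[\beta/3,2\beta]$.*

*(ii) The output wire contains more than 99% of the edges. It is a directed path whose direction gives the value of the circuit.*

*(iii) The error variances satisfy*
$$\max_j|\log\sigma_j^2|\le\frac1L,\qquad \sum_j(\log\sigma_j^2)^2\le\frac sL.$$

*(iv) In parallel time polylogarithmic in $p$, one can construct $S$, compute the covariance matrix to any fixed entrywise accuracy, and simulate polynomially many rounded observations from $P$ with total variation error $o(1)$.*

**Why the Wires Are Long.** The product of the error variances equals $\det\Sigma$ in every representation. This is why a splitter trades one end of weight 3 for three ends of weight 1. A wire converts weight 1 back to weight 3 at the price of unequal variances. Spreading the discrepancy over $L$ nodes makes its sum of squares, and hence its cost in Kullback–Leibler divergence, of order $1/L$.

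## 5 HIGH-DIMENSIONAL PARALLEL COMPLEXITY

The upper bounds use the following condition.

**Assumption 1 (Sparse, separated networks)** *For fixed positive constants $d,k_1,k_2,\tau$, the Gaussian LBN (1) has gap $\tau$ and satisfies $d_M\le d$, $\Lambda_{\min}(\Sigma)\ge k_1$ and $\max_j\Sigma_{j,j}\le k_2$.*

The lower bounds need only a much narrower class. Let $\mathcal E(\delta)$ consist of the Gaussian LBNs with
$$d_M\le7,\qquad \beta/4\le|B_{j,k}|\le3\beta\ \text{ on every edge},\qquad \max_j|\log\sigma_j^2|\le\delta.$$
In particular, all error variances in $\mathcal E(0)$ equal one. For $\delta\le\beta^2/100$, the class satisfies Assumption 1 above and Assumptions 1 and 2 of Hwang et al. [2026], with absolute constants (Appendix F).

**Theorem 5.1 (Equal variances)** *Fix a rational $\alpha\in(0,1)$. Suppose a learner weakly orients the faithful members of $\mathcal E(0)$ from $\lfloor p^\alpha\rfloor$ observations in parallel time $T(p)$. Then circuits with $s$ gates can be evaluated with bounded error in parallel time*
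$$T(p)+(\log s)^{O(1)},\qquad\text{for some } p=O\big(s^{2/(1-\alpha)}\big).$$
*In particular, $T$ is not polylogarithmic unless $\mathrm P\subseteq\mathrm{BPNC}$.*

The theorem covers every learner, whether or not it estimates precision matrices. It also covers priors generated from the skeleton by independent random corruption, since a learner can simulate these itself.

**Theorem 5.2 (Linear-size reductions)** *Fix $\delta>0$.*

*(i) If a learner weakly orients $\mathcal E(\delta)$ from polynomially many observations in parallel time $T(p)$, the conclusion of Theorem 5.1 holds with $p=O(s)$.*

*(ii) Suppose we are given the skeleton of a model in $\mathcal E(0)$ and a rational matrix $\widehat\Sigma$ with $\|\widehat\Sigma-\Sigma\|_{\max}\le\delta$. Deciding the direction of a specified edge is P-hard under deterministic NC reductions with $p=O(s)$.*

Part (ii) concerns the guarantee sought in Appendix D.2 of Hwang et al. [2026]: recovery whenever the covariance estimate is entrywise accurate. For small $\delta$, the next result solves this promise problem in polynomial time, so it is P-complete.

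**Benefit of Prior Information.** The skeleton and the equivalence class lead to different computational guarantees.

**Proposition 5.3 (Upper bounds)** *Under Assumption 1, there is a constant $\delta_0>0$ such that the following hold whenever $\|\widehat\Sigma-\Sigma\|_{\max}\le\delta_0$.*

*(i) Given the skeleton, $G$ can be recovered with $O(p\log p)$ arithmetic operations, using $O(p)$ entries of $\widehat\Sigma$.*

*(ii) Given the essential graph (CPDAG) of $G$, it can be recovered in polylogarithmic parallel time.*

The sample covariance has this accuracy with probability at least $1-1/p$ once $n\ge C\log p$, by Bernstein's inequality and a union bound. Part (i) then costs $O(np)$ operations in total. By Theorem 5.2(i), parallelism cannot improve this near-linear time by a power of $p$ unless it gives a polynomial speed-up for evaluating all circuits.

## 6 CONCLUSION

An exact edge prior makes sparse, well-separated LBNs learnable in near-linear time. Unless $\mathrm P\subseteq\mathrm{BPNC}$, it does not permit polylogarithmic parallel time, even with equal variances and $\lfloor p^\alpha\rfloor$ samples. Knowledge of the Markov equivalence class does.

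The lower bounds are worst-case statements. The hard distributions rely on exact or near cancellation of paths, so we make no claim under strong faithfulness. The case of exactly equal variances, constant gap and $n\ge p$ remains open.

## A EXISTING APPROACHES AND LOWER BOUNDS

One line of work concerns sample size. Gao et al. [2022] determine the minimax order for equal-variance models with fixed conditioning and signal strength. Daskalakis et al. [2025] remove the dependence on the condition number, and Shin et al. [2026] approach the minimax order with an efficient procedure. Layer-wise algorithms [Gao et al., 2020, Park, 2023] process several nodes at once but use one round per layer. We know of no earlier parallel hardness result for this learning problem.

The closest complexity results concern greedy elimination. Vavasis [1989] proves P-completeness of Gaussian elimination with pivoting, and Anderson and Mayr [1987] do so for peeling low-degree vertices. Their inputs need not come from an equal-variance network, and their results do not address learning from samples. Maximum flow presents a conservation obstacle like ours. It is P-complete with exponentially large capacities [Goldschlager et al., 1982], but has fast randomized parallel algorithms for polynomially bounded integer capacities [Karp et al., 1986].

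We borrow three general ideas: representing a bit by two complementary signals [Goldschlager, 1977], mixing independent bonds at vertices [Affleck et al., 1987], and reducing to a statistical problem up to total variation error [Berthet and Rigollet, 2013]. Proposition 5.3(i) is a local implementation of the algorithm of Ghoshal and Honorio [2018].

## B PROOF FOR LEMMA 3.1

For a gate $g$, let $z$ be its value and, if it is a NAND gate, let $x,y$ be its input values. A bar denotes negation.

Order the vertices in two passes. First visit the gates in increasing order, listing for each gate
$$U^x,\ V^y,\ M^{xy},\ O^z,\ F^z.$$
Then visit the gates in decreasing order, listing
$$F^{\bar z},\ O^{\bar z},\ M^{x\bar y},\ M^{\bar xy},\ U^{\bar x},\ M^{\bar x\bar y},\ V^{\bar y}.$$
For constant gates, omit the $U$, $V$ and $M$ vertices. Direct every edge from its earlier vertex to its later one. This orientation is acyclic.

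A light end of $F^z$ leads to $F^{\bar z}$ or to a first-pass vertex of a later gate, so it is outgoing. A light end of $F^{\bar z}$ leads to $F^z$ or to a second-pass vertex of a later gate, so it is incoming. The heavy edges are $O^z\to F^z$ and $F^{\bar z}\to O^{\bar z}$. This verifies the rule at both $F$-splitters, the rules for constant gates, and the claim about $O_g^1F_g^1$.

The remaining vertices of a NAND gate behave as follows.

| Vertex | Type | Incoming from | Outgoing to |
|---|---|---|---|
| $U^x$ | One-in | $F_{g'}^x$ | $M^{xy},M^{x\bar y}$ |
| $U^{\bar x}$ | One-in | $M^{\bar xy}$ | $M^{\bar x\bar y},F_{g'}^{\bar x}$ |
| $V^y$ | Splitter | $F_{g''}^y$ (heavy) | $M^{xy},M^{\bar xy},V^{\bar y}$ |
| $V^{\bar y}$ | Splitter | $V^y,M^{x\bar y},M^{\bar x\bar y}$ | $F_{g''}^{\bar y}$ (heavy) |
| $M^{xy}$ | One-out | $U^x,V^y$ | $O^z$ |
| $M^{x\bar y}$ | One-out | $U^x$, its $O$-neighbor | $V^{\bar y}$ |
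| $M^{\bar xy}$ | One-out | $V^y$, its $O$-neighbor | $U^{\bar x}$ |
| $M^{\bar x\bar y}$ | One-out | $U^{\bar x}$, its $O$-neighbor | $V^{\bar y}$ |
| $O^z$ | One-in | $M^{xy}$ | All other neighbors |
| $O^{\bar z}$ | One-in | $F^{\bar z}$ | All other neighbors |

Every rule is satisfied. ∎

## C PROOFS FOR SECTION 4

### C.1 PROOF OF LEMMA 4.1

The leading principal minors of $H\operatorname{diag}(u)H^\top$ are
$$\frac14\sum_i u_i,\qquad \frac14(u_1+u_3)(u_2+u_4),\qquad \frac14\Big(\prod_i u_i\Big)\sum_i\frac1{u_i},\qquad \prod_i u_i.$$
For the third, multiply the determinant by the last diagonal entry of the inverse $H\operatorname{diag}(u)^{-1}H^\top$. All four minors are invariant under cyclic shifts. The entries of $\Delta^2$ are their successive ratios. ∎

### C.2 PROOF OF LEMMA 4.2

Use the orientation of Lemma 3.1, and write each chain as an autoregression in the direction of its edge. The initial values, the innovations and the idle-port variables are then mutually independent.

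**Block equations.** Write $\xi_v=\mu_v+\nu_v$. At an incoming port, $\mu_{v,i}=\sqrt{m_i}\,\rho\,\zeta$, where $\zeta$ is the preceding chain variable and $\rho$ is the correlation of the last link. Hence $\mu_{v,i}$ is a multiple of the adjacent wire node. At other ports, $\mu_{v,i}=0$. Then $\nu_v\sim N(0,\operatorname{diag}(u))$.

By Lemma 4.1, $H\operatorname{diag}(u)H^\top=R\Delta_v^2R^\top$ for some unit lower triangular $R$. Therefore $\epsilon_v=\Delta_v^{-1}R^{-1}H\nu_v$ has law $N(0,I_4)$, and (4) gives
$$\Delta_v^{-1}R^{-1}\Delta_v(I-\beta N)\,Z_v=\Delta_v^{-1}R^{-1}H\mu_v+\epsilon_v.\tag{5}$$
The matrix on the left is unit lower triangular. So (5) consists of four recursive structural equations with error variances exactly one.

**Wire equations.** Each wire node is a multiple of the preceding chain variable plus its own innovation. For the first node, that variable is a linear function of the adjacent block, because
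$$\xi_v=H^\top\Delta_v(I-\beta N)Z_v.\tag{6}$$
The error variance of $Y_{e,i}$ is $1$ if the edge runs in the direction of increasing index, and $r^{h_i-h_{i+1}}$ otherwise.

Distinct blocks and wire nodes use disjoint sets of the independent variables above, so all errors are independent. List the blocks in a topological order of $\mathcal T$, inserting each wire after the block it leaves. Every equation then involves only earlier nodes. Thus $P$ is an LBN.

**Part (i).** Since $u_i=1+O(\beta^2)$, both $R$ and $\Delta_v$ equal $I+O(\beta^2)$. Also $\rho_i=\sqrt{h_i}\,\beta(1+O(\beta^2))$, with $1\le h_i\le3$. All implied constants are absolute. By (5) and (6), up to factors $1+O(\beta)$, the coefficient magnitudes are

- $\beta$ between two nodes of a block;
- $\sqrt{h_i}\,\beta$ between consecutive wire nodes;
- $\sqrt{h_i}\,\beta/2$ between an end node of a wire and each node of the adjacent block, in either direction.

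For small $\beta$, these lie in $[\beta/3,2\beta]$. All other coefficients vanish, so the skeleton is $S$.

A block node has at most seven neighbors in $S$, and a wire node has at most five. Moralization adds edges only between wire nodes entering the same block. At most three wires enter a block, so $d_M\le7$.

**Part (ii).** Outside the output wire there are at most $48s+24sL\le25sL$ nodes. The output wire therefore has length at least $p-25sL\ge9975sL$.

Each block is incident to at most $6+16=22$ edges of $S$. Hence at most $264s+24sL\le25sL$ edges lie outside the output wire, which is less than 1% of the total. Lemma 3.1 gives the direction of that wire.

**Part (iii).** On wire $e$, we have $|\log\sigma_j^2|\le2(\log r)/L_e\le2\beta^2/L_e$. Since $L_e\ge L$, the first bound follows. Summing over the wires gives
$$\sum_j(\log\sigma_j^2)^2\le\sum_e\frac{4\beta^4}{L_e}\le\frac{96\beta^4s}{L}\le\frac sL.$$

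**Part (iv).** The graphs $\mathcal T$ and $S$ are obtained from the circuit by local replacement, sorting and index arithmetic. Each observed variable is a fixed linear combination of at most four chain or idle-port variables. Covariances along a chain are products of correlations $\rho_i\le1/2$, so each covariance entry can be approximated separately in polylogarithmic time.

To simulate $n$ observations with $t_0$ binary places, use
$$\zeta_{e,0}=g_{e,0},\qquad \zeta_{e,i}=\rho_i\zeta_{e,i-1}+r^{-h_i/2}g_{e,i},$$
where the $g_{e,i}$ are independent standard normals. Generate these in parallel to $t=t_0+O(\log(np))$ bits by the Box–Muller method. For each entry separately, unroll the recursion for at most $t$ steps. This takes time polynomial in $t$.

Since $\rho_i\le1/2$, with probability $1-o(1)$ every entry is obtained within $2^{-t_0}(np)^{-2}$. Each exact entry is Gaussian with variance at least $1/2$. Its probability of lying that close to a rounding boundary is therefore $O((np)^{-2})$. By a union bound, the simulated and exact rounded samples coincide with probability $1-o(1)$. ∎

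## D PROOFS FOR THEOREMS 5.1 AND 5.2

Let $B$ be the coefficient matrix in Lemma 4.2. Let $P^*\in\mathcal E(0)$ be the LBN with the same $B$ and with all error variances equal to one. This law is used only in the analysis, and the reductions never compute it. We may assume that $s$ is large.

### D.1 PROOF OF THEOREM 5.1

Set
$$p=\big\lceil(10^8s^2)^{1/(1-\alpha)}\big\rceil,\qquad L=\lfloor p/(10^4s)\rfloor,\qquad n=\lfloor p^\alpha\rfloor.$$
Then Lemma 4.2 applies, and $L\ge p/(2\cdot10^4s)$.

The map $X\mapsto(I-B)X$ turns both $P$ and $P^*$ into product measures. Using $e^x-1-x\le x^2$ for $|x|\le1$, we obtain
$$\mathrm{KL}\big(P^{\otimes n}\,\|\,(P^*)^{\otimes n}\big)=\frac n2\sum_j\big(\sigma_j^2-1-\log\sigma_j^2\big)\le\frac{ns}{2L}\le\frac{10^4s^2}{p^{1-\alpha}}\le10^{-4}.$$
By Pinsker's inequality, the total variation distance is below $0.01$.

Every DAG admits a faithful linear Gaussian model [Spirtes et al., 2000]. Rescaling its variables makes all error variances one and preserves faithfulness. With unit variances, each conditional independence not implied by the DAG is therefore the zero set of a nonzero polynomial in the coefficients. Hence faithful coefficient matrices are dense among those with the same support as $B$. The coefficients of $B$ lie strictly inside the range allowed by $\mathcal E(0)$. So there is a faithful $P'\in\mathcal E(0)$ with the same DAG whose $n$-sample law is within $0.01$ of that of $P^*$.

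The reduction simulates $n$ observations from $P$, runs the learner on them and $S$ for time $T(p)$, and takes the majority direction on the output wire. The learner's input is within $0.02+o(1)$ in total variation of a sample from $P'$. It therefore orients at least 51% of the edges correctly with probability greater than $0.6$. On that event, Lemma 4.2(ii) shows that the majority direction gives the value of the circuit. Parallel repetition reduces the error. ∎

### D.2 PROOF OF THEOREM 5.2

Choose a constant integer $L\ge\max\{300,16/\delta\}$ and set $p=10^4sL$.

For (i), Lemma 4.2 gives $P\in\mathcal E(\delta)$. Simulate the required observations, run the learner, and take the majority direction on the output wire.

For (ii), let $\Sigma$ and $\Sigma^*$ be the covariance matrices of $P$ and $P^*$. The absolute row and column sums of $B$ are at most $14\beta<1/2$, so $\|(I-B)^{-1}\|_2\le2$. Hence
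$$\|\Sigma-\Sigma^*\|_{\max}\le4\max_j|\sigma_j^2-1|\le8/L\le\delta/2.$$
Compute a rational $\widehat\Sigma$ within $\delta/2$ of $\Sigma$. Together with $S$, it is a valid input for the model $P^*$. The direction of any edge on the output wire gives the value of the circuit. ∎

## E PROOF FOR PROPOSITION 5.3

### E.1 KNOWN SKELETON

Let $J_j$ be the ball of radius two around $j$ in the skeleton, so $|J_j|\le d^2+1$. By (2), row $j$ of $\Omega^A$ is supported on $J_j\cap A$ for every ancestral $A$. Therefore
$$\Omega^A_{j,j}=\big[(\Sigma_{J_j\cap A,\,J_j\cap A})^{-1}\big]_{j,j}.$$
These submatrices have bounded size and eigenvalues at least $k_1$. For small $\delta_0$, substituting $\widehat\Sigma$ changes every such score by less than $\tau/2$, simultaneously for all $j$ and $A$.

Start with all nodes active. By (3), a node with the smallest estimated score is a sink. Direct its remaining edges toward it and remove it, which leaves an ancestral set. Each removal changes at most $d^2$ scores, so a heap gives $O(p\log p)$ operations. Only the $O(p)$ covariance entries within the sets $J_j$ are used.

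### E.2 KNOWN ESSENTIAL GRAPH

We use two published results.

1. An essential graph has no partially directed cycle. Each undirected component $K$ is chordal, and its nodes share the same set $\mathrm{Pa}(K)$ of directed parents. The equivalence class consists of the DAGs obtained by orienting each component acyclically without v-structures [Andersson et al., 1997].
2. Any fixed monadic second-order sentence can be evaluated in logarithmic space, and hence in NC, on finite structures of bounded treewidth [Elberfeld et al., 2010].

The Gaussian law is Markov with respect to every DAG $G'$ in the equivalence class. Let $B'$ and $\sigma'^2$ be the coefficients and residual variances from regressing each node on its $G'$-parents. For a node $v$ and an ancestor $\ell$ in the same component $K$, define
$$D_{G'}(\ell,v)=\sigma_\ell'^{-2}+\sum_c B_{c,\ell}'^2\,\sigma_c'^{-2}-\sigma_v'^{-2}.$$
The sum runs over children $c\in K$ of $\ell$ that equal $v$ or are ancestors of $v$. A directed path between two nodes of $K$ stays in $K$, since there is no partially directed cycle. Applying (3) to $v$ and its ancestors therefore gives $D_G(\ell,v)>\tau$.

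Conversely, suppose all $D_{G'}(\ell,v)$ are positive. Let $A\subseteq K$ be ancestral within $K$ for both $G$ and $G'$. Conditionally on $X_{\mathrm{Pa}(K)}$, formula (2) describes the precision matrix of $X_A$ under either DAG. In each DAG, every non-sink has a larger diagonal entry than some descendant sink. A minimizer of the diagonal is thus a sink of both. Removing it and repeating gives a common topological order on $K$. Hence $G'=G$.

For each node and each subset of its undirected neighbors, regress the node on that subset together with its directed parents, using $\widehat\Sigma$. Round the resulting terms $\sigma'^{-2}$ and $B'^2\sigma'^{-2}$ to a fixed grid. There are boundedly many regressions per node, and all can be done in parallel. The population terms lie in $[0,1/k_1]$, so each node receives one of finitely many labels. For a fine grid and small $\delta_0$, the labels determine every $D_{G'}$ within $\tau/4$. Thus $G$ is the only member of its class whose estimated values all exceed $\tau/2$.

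The undirected part is chordal with degree at most $d$, so it has treewidth at most $d$. Equip it with the labels and with the relations "is the $i$-th neighbor of". An orientation is encoded by $d$ node sets, the $i$-th containing the nodes whose $i$-th neighbor is a parent. Consistency, acyclicity, absence of v-structures and ancestry are monadic second-order properties. Given ancestry, the test on an estimated $D_{G'}(\ell,v)$ is a finite Boolean condition on labels and set memberships.

A single fixed sentence therefore expresses that a passing orientation directs a marked edge in a specified way. Evaluating it for all edges in parallel recovers $G$. ∎

## F VERIFICATION OF THE ASSUMPTIONS

Take a model in $\mathcal E(\delta)$ with $\delta\le\beta^2/100$. The absolute row and column sums of $B$ are at most $21\beta\le1/2$. In the $\ell_\infty$ operator norm, for every ancestral $A$,
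$$\|\Sigma\|_\infty\le4e^\delta<5,\qquad \|\Omega^A\|_\infty\le\tfrac94e^\delta<3.$$
Hence $\Lambda_{\min}(\Sigma)>1/3$ and $\max_j\Sigma_{j,j}<5$. Every principal submatrix of $\Omega^A\otimes\Omega^A$ has norm below 9.

If $v$ is a sink of $A$ and $\ell$ is any non-sink, (2) gives
$$\Omega^A_{\ell,\ell}-\Omega^A_{v,v}\ge e^{-\delta}(1+\beta^2/16)-e^\delta>\beta^2/30.$$
For every parent $j$ of $v$, we also have $|\Omega^A_{j,v}|=|B_{v,j}|/\sigma_v^2>\beta/5$. These bounds give Assumption 1 above, as well as the structural separation and estimation stability assumptions of Hwang et al. [2026], for every topological ordering.
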